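\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Block Proximal Linearized Methods with Lipschitz Step Sizes Can Fail to Approach Stationarity in Nonnegative CP Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study proximal alternating linearized minimization (PALM) and its safeguarded inertial variant IBP$\mathrm{L}^+$-TP on nonnegative CP decomposition, with the usual block step sizes $1/(\gamma_i^kL_i^k)$ and without normalization of the factors. Their convergence theory requires bounded iterates or a coercive objective. Since nonnegativity keeps every rank-one term bounded, this requirement may look like a formality. We show that it is not. The methods can \emph{stall}: the factors diverge, while the subgradient norm and a scale-invariant stationarity measure stay bounded away from zero.
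(1) For every order $N\ge3$, both methods stall on an explicit $2\times\cdots\times2$ tensor, for a suitable starting point and suitable factors $\gamma_i^k$ in any prescribed interval above $1$.
(2) For every constant factor $\gamma>1$ and every $N\ge11$, PALM with Frobenius-norm Lipschitz constants stalls from a suitable starting point on an instance with $\ell_0$-constraints.
(3) For $N=2$, PALM with factors $\gamma_i^k$ in a compact interval above $1$ never stalls.
The tensors in (1) and (2) are positive and exactly decomposable. The examples are specially constructed, and we make no claim about generic instances.
\end{abstract}

\section{Introduction}
This paper concerns the nonnegative CP decomposition of a tensor $\mathcal X$ of order $N$ with $n$ components and optional $\ell_0$-constraints:
\begin{equation}\label{prob}
\min_{A=(A_1,\dots,A_N)}J(A)=H(A)+\sum_{i=1}^NF_i(A_i),\qquad H(A)=\tfrac12\big\|\mathcal X-[\![A_1,\dots,A_N]\!]\big\|^2 .
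\end{equation}
Here $F_i$ is the indicator function of $\mathcal S_i=\{A_i\in\mathbb R^{d_i\times n}:A_i\ge0,\ \|A_i\|_0\le s_i\}$. The choice $s_i=d_in$ gives plain nonnegative CP decomposition.

A standard solver for Eq.~\eqref{prob} is PALM \cite{BST}, see also \cite{XY13}. It takes one projected gradient step in each block, with a step size set by the current block Lipschitz constant. Inertial versions were developed in \cite{XY13,PS,XY17,HGP}. Recently, Yang \cite{Yang} introduced IBPL$^+$-TP, which tests an extrapolated sweep for sufficient decrease and falls back on PALM if the test fails. These methods are analyzed through the Kurdyka--\L ojasiewicz inequality \cite{ABS,BST}, under a compactness hypothesis. For PALM the iterates are assumed bounded. In \cite{Yang} the objective is assumed coercive, and Eq.~\eqref{prob} is stated to satisfy the assumptions.

However, $J$ is not coercive, since it is unchanged when the $N$ vectors of a component are multiplied by positive numbers with product one. This difficulty is usually avoided by changing the problem or the method, through norm bounds \cite{LL}, regularization \cite{CL,Yang2}, or rescaling steps \cite{CL,Leplat}. It is natural to expect that the unmodified method works as well, at least up to scaling. Indeed, Lim and Comon \cite{LC} showed that the sublevel sets of the nonnegative problem are compact once scaling is removed. Thus the diverging components of signed CP decomposition \cite{dSL} cannot occur. Moreover, gradient flow preserves the differences between the squared norms of the factors \cite{DHL}. Boundedness of gradient trajectories, in turn, yields convergence of gradient descent with small constant steps on definable functions \cite{Josz}.

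We prove that this expectation is false. The step size rule can rectify a bounded oscillation of the component weights into an unbounded imbalance of the factors. The imbalance makes the step sizes of some blocks summable, and variables in those blocks freeze while their gradients are still of order one. Earlier counterexamples for block methods have a different nature. Powell's \cite{Powell} uses exact block minimization without sufficient decrease, and those of Bolte and Pauwels \cite{BP} use specially built convex functions. Ours use the standard least squares loss and satisfy sufficient decrease at every step. To our knowledge they are the first such examples for Eq.~\eqref{prob}.

\subsection{Contributions}
(1) For every $N\ge3$ and every interval $[\gamma',\gamma'']$ with $1<\gamma'<\gamma''$, we construct stalling runs of PALM and IBPL$^+$-TP with step size factors $\gamma_i^k$ in that interval (Theorem~\ref{t1}). The example has four components and no sparsity constraint. It covers arbitrary initial momenta in $[0,1)$, arbitrary caps, and all adaptation factors $t_1,t_2>1$.

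(2) We show that an adversarial choice of $\gamma_i^k$ is not needed. For every constant $\gamma>1$ and every $N\ge11$, PALM with the step size rule of \cite{Yang} stalls on an $\ell_0$-constrained instance (Theorem~\ref{t2}). All iterates are determined by the starting point.

(3) We show that order three in (1) is the smallest possible for PALM (Proposition~\ref{two}).

\section{Notations and mathematical definitions}
\subsection{Symbol definition}
Unmarked norms are Euclidean or Frobenius norms. Table~\ref{tab} lists the other notation.

\begin{table}[h]\centering
\caption{Frequently used notation}\label{tab}
\begin{tabular}{l|l}\hline
Notation&Definition\\\hline
$B_i$&Khatri--Rao product of the factors other than $A_i$\\
$L_i$&block Lipschitz constant, $\|B_i^{\top}B_i\|_F$ (as in \cite{Yang}) or $\|B_i^{\top}B_i\|_2$\\
$P_i$&projection onto $\mathcal S_i$, which keeps at most $s_i$ largest positive entries\\
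$u(t)$&entry $t$ of $u\in\mathbb R^d$, with $t$ read modulo $d$\\
$\mathbf 1_t$, $\mathbf n$&coordinate vector, and the unit vector with equal positive entries\\
$e\wedge f$&$e(1)f(2)-e(2)f(1)$ for $e,f\in\mathbb R^2$\\
$a\asymp b$&$a/b$ stays between two positive constants\\\hline
\end{tabular}
\end{table}

\subsection{Preliminaries for nonconvex analysis}
We write $\partial J$ for the limiting subdifferential.

\begin{definition}
Let $\Gamma(A)$ be the maximum of $|a\,\partial H/\partial a|$ over all entries $a$ of $A$. A sequence $(A^k)$ \emph{stalls} if
\[
\|A^k\|\to\infty,\qquad\inf_k\dist(0,\partial J(A^k))>0,\qquad\inf_k\Gamma(A^k)>0 .
\]
\end{definition}

\begin{proposition}\label{meas}
If $a$ is a positive entry of a feasible $A$, then $\dist(0,\partial J(A))\ge|\partial H/\partial a|$. The function $\Gamma$ is continuous, invariant under rescaling of the components, and zero at critical points. Hence no rescaling of a stalling sequence has a critical cluster point.
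\end{proposition}
\begin{proof}
A positive entry can be varied in both directions within the feasible set. So the corresponding entry of every Fr\'echet subgradient is $\partial H/\partial a$, and this passes to limiting subgradients. The number $a\,\partial H/\partial a$ is the inner product of the residual with one slice of a rank-one term, so it does not depend on the scaling.
\end{proof}

We use two known results.

\begin{proposition}[{\cite[Lemma 2]{BST}}]\label{desc}
A projected gradient step $\Delta A_i$ from a feasible point, with step size $\sigma_i=1/(\gamma L_i)$, decreases $H$ by at least $(1-1/\gamma)\|\Delta A_i\|^2/(2\sigma_i)$.
\end{proposition}

\begin{proposition}[Relaxation theorem, see {\cite[Chapter 2]{AC}}]\label{relax}
Take finitely many smooth vector fields on an open set. Let $\xi$ be a $C^1$ path in this set, defined on a compact interval, whose velocity always lies in the convex hull of their values. Then $\xi$ is a uniform limit of paths with the same starting point that follow one field at a time, with finitely many switches.
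\end{proposition}

\section{The IBPL$^+$-TP and PALM methods on structured tensors}
We first recall the methods.

\begin{algo}[IBPL$^+$-TP \cite{Yang}]\label{alg}
Start from a feasible $A^1=A^0$. At iteration $k$:
\begin{enumerate}
\item Set $\hat A_i=A_i^k+\alpha_i^k(A_i^k-A_i^{k-1})$ and $\check A_i=A_i^k+\beta_i^k(A_i^k-A_i^{k-1})$.
\item (Sweep.) For $i=1,\dots,N$, pick $\gamma_i^k>1$, let $\sigma_i=1/(\gamma_i^kL_i)$ with $L_i$ evaluated at the current other blocks, and take
$A_i^{k+1}\in P_i\big(\hat A_i-\sigma_i\nabla_iH(A_{<i}^{k+1},\check A_i,A_{>i}^k)\big)$.
\item If $J(A^{k+1})\le J(A^k)-\rho_1(\|A^{k+1}-\hat A\|^2+\|A^{k+1}-\check A\|^2)$, accept the sweep and multiply $\alpha,\beta$ by $t_1,t_2$, truncating at the current caps. Otherwise reject it, divide $\alpha,\beta$ by $t_1,t_2$, and redo step 2 with $\hat A=\check A=A^k$.
\end{enumerate}
\end{algo}

\begin{remark}
The two phases in \cite{Yang} only change the caps, which play no role below. When $\alpha^1=\beta^1=0$, Algorithm~\ref{alg} is PALM.
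\end{remark}

Next, we describe a family of points on which PALM reduces to a small system. All modes have size $d$, and two of them are called \emph{matrix modes}. A vector $X\in\mathbb R^d$ \emph{generates} the tensor $\mathcal X$ formed by the matrix $(X(t+t'))_{t,t'}$ in the matrix modes and the vector $\mathbf n$ in every other mode.

A \emph{type} $j$ consists of a vector $u_j\in\mathbb R^d_+$, placed in one matrix mode, and a scalar $a_{ij}\ge0$ for each other mode $i$. It contributes $d$ components, indexed by $t$. Component $t$ has the column $u_j(\cdot+t)$ in the mode of $u_j$, the column $a_{ij}\mathbf 1_t$ in the other matrix mode, and the column $a_{ij}\mathbf n$ elsewhere. A point made of types is \emph{structured}. We put
\[
w_j=\prod_ia_{ij},\qquad \pi_{ij}=\prod_{i'\ne i}a_{i'j},\qquad U=(u_1,u_2,\dots),\qquad R=Uw-X,\qquad r=U^{\top}R,
\]
and call $w_j$ the \emph{weight} of type $j$. A step in a matrix mode \emph{keeps the pattern} if the projection resets the former zero entries to zero and changes no other entry.

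\begin{lemma}\label{red}
At a structured point, $H=\frac d2\|R\|^2$. Suppose that the non-matrix modes have no sparsity constraint and that steps in the matrix modes keep the pattern. Then a PALM step in block $i$ leads to a structured point. It updates the vectors and scalars of that block by
\begin{equation}\label{step}
u_j\leftarrow u_j-\sigma_iw_jR\ \text{ on the support of }u_j,\qquad a_{ij}\leftarrow(a_{ij}-\sigma_i\pi_{ij}r_j)_+ .
\end{equation}
In the second case $w_j\leftarrow(w_j-m_{ij}r_j)_+$, where $m_{ij}=\sigma_i\pi_{ij}^2$. In the first case we put $m_{ij}=0$.
\end{lemma}
\begin{proof}
The components of type $j$ sum to the tensor generated by $w_ju_j$, so the residual is generated by $R$. The gradient with respect to a column of component $t$ is $w_jR(\cdot+t)$ in the mode of $u_j$. It is $\pi_{ij}r_j\mathbf n$ in a non-matrix mode. In the other matrix mode, its entry $t'$ is
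\begin{equation}\label{off}
\pi_{ij}\langle u_j,R(\cdot+t'-t)\rangle ,
\end{equation}
which equals $\pi_{ij}r_j$ for $t'=t$.
\end{proof}

\begin{lemma}\label{dom}
Let $B=(B',B'')$ satisfy $B'^{\top}B'=gI_d$, $\|B'^{\top}B''\|^2\le\mu g^2$ and $\|B''\|^2\le\mu'g$, where $\mu'\le1/2$. Then
\[
\|B^{\top}B\|_F=\sqrt d\,g\,(1+O(\mu+\mu'^2)),\qquad\|B^{\top}B\|_2=g\,(1+O(\mu)).
\]
\end{lemma}
\begin{proof}
For the first formula, add the squared norms of the four blocks of $B^{\top}B$. For the second, use
$\|B'f+B''f'\|^2\le g(\|f\|^2+2\sqrt\mu\|f\|\|f'\|+\frac12\|f'\|^2)\le g(1+2\mu)(\|f\|^2+\|f'\|^2)$.
\end{proof}

\section{Nonconvergence analysis}
Both constructions follow the same plan.

\begin{property}
The main steps are as follows.

(i) Two types have almost parallel vectors on two coordinates, so weight can pass between them at almost no cost. Their vectors move with step sizes of order $\eps^2$. The weights run through a closed loop, called a \emph{cycle}, in about $1/\eps$ sweeps.

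(ii) The weights return after a cycle, but the individual scalars do not. The imbalance grows and $\eps$ decreases.

(iii) The vectors move by $O(\eps)$ per cycle, and the values of $\eps$ are summable over the cycles. Hence the residual stays near a nonstationary value.
\end{property}

Step (ii) is an instance of the rectification of oscillations known in nonholonomic control \cite{Brockett}.

\subsection{Stalling in every order $N\ge3$}
\begin{theorem}\label{t1}
Let $N\ge3$, $1<\gamma'<\gamma''$, $\rho_1>0$, $t_1,t_2>1$ and $\alpha_i^1,\beta_i^1\in[0,1)$, with arbitrary caps and either choice of $L_i$. Let $\mathcal X$ be the $2\times\cdots\times2$ tensor generated by $X=(2/5,11/5)$ with matrix modes $1$ and $2$. Take $n=4$ and no sparsity constraint. Then there are a starting point and factors $\gamma_i^k\in[\gamma',\gamma'']$ for which Algorithm~\ref{alg} stalls. Moreover, $\|A^k\|\asymp k^{1/(N-2)}$ and $J(A^k)\ge1/2$, whereas $\min J=0$.
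\end{theorem}

\begin{proof}
Two components reproduce $\mathcal X$, so $\min J=0$. In Steps 1--4 we consider PALM.

\emph{Step 1: coordinates.} Put $\bar u=(3/5,4/5)$ and $\bar R=(4/5,-3/5)$, so that $X=2\bar u-\bar R$. We use two types, with $u_1$ in mode $1$ and $u_2$ in mode $2$. The index $l$ runs over $3,\dots,N$. For a large scale $Q$, define
\[
\eps=Q^{2-N},\qquad\eps\eta=u_2\wedge u_1,\qquad x=w_1-1,\qquad y_{lj}=\log(a_{lj}/Q),\qquad z=(x,(y_{lj})).
\]
The symbol $o(1)$ refers to $Q\to\infty$ and $u_1,u_2\to\bar u$. We work where $z$ is small, $|\eta|\le1$ and $|r_2|\le2\eps$. There $w_2=1-x+o(1)$ and $R=\bar R+o(1)$. Splitting $u_1$ into its parts parallel and orthogonal to $u_2$ gives
\begin{equation}\label{r12}
r_1=r_2-\eps\eta+o(\eps).
\end{equation}
Since $\langle\bar u,\bar R(\cdot+1)\rangle=7/25>0$, Eq.~\eqref{off} shows that all zero entries have positive partial derivatives. They therefore stay zero.

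Write $\sigma_1=v_1\eps^2$, $\sigma_2=v_2\eps^2$ and $\sigma_l=v_lQ^2$, and regard $v\in\mathbb R^N$ as a control. Up to $o(1)$, the quantities $\eps^2L_1$, $\eps^2L_2$ and $Q^2L_l$ are positive continuous functions of $z$. The first two agree at $z=0$. So there is an open box $\mathcal V$, with $v_1=v_2$ at its center, such that each $v\in\mathcal V$ gives $1/(\sigma_iL_i)\in[\gamma',\gamma'']$ once $z$ and the $o(1)$ terms are small. For these controls,
\[
m_{12}=v_1e^{2\sum_ly_{l2}},\qquad m_{21}=v_2e^{2\sum_ly_{l1}},\qquad m_{lj}=v_lw_j^2e^{-2y_{lj}},\qquad m_{11}=m_{22}=0 .
\]
Positive entries change by a relative amount $O(\eps)$ per step, so Lemma~\ref{red} applies. The curvature of $H$ in the direction $\Delta a_{ij}=\pi_{ij}$ of block $i$ is at most $L_i$. This gives $m_{i1}+m_{i2}\le1/\gamma'+o(1)$.

\emph{Step 2: the limiting equation.} By Eqs.~\eqref{step} and \eqref{r12}, block $i$ replaces $r_2/\eps$ by
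\[
(1-m_{i1}-m_{i2})\,r_2/\eps+m_{i1}\eta+o(1).
\]
These maps are uniform contractions, and they preserve $|r_2|\le2\eps$. Let $\psi_i(z,v)\in[0,1]$ be the solution of
\[
\psi_{i+1}=(1-m_{i1}-m_{i2})\psi_i+m_{i1},\qquad\psi_{N+1}=\psi_1 .
\]
For constant $v$, the variables $(\eta,z)$ change by $O(\eps)$ per sweep. Hence, after a transient of $o(1/\eps)$ sweeps, $r_2/\eps=\psi_i\eta+o(1)$ just before block $i$.

Let one sweep take time $\eps$. Then Eq.~\eqref{step} is an Euler scheme, with vanishing error, for
\begin{equation}\label{ode}
\dot\eta=h(z,v),\qquad\dot z=\eta\,g(z,v).
\end{equation}
Here $w_1=1+x$, $w_2=1-x$, $h=v_1w_1-v_2w_2$, and
\[
g_x=\sum_im_{i1}(1-\psi_i),\qquad g_{l1}=\frac{m_{l1}(1-\psi_l)}{w_1},\qquad g_{l2}=-\frac{m_{l2}\psi_l}{w_2}.
\]
By Gronwall's inequality, for any fixed piecewise constant control the iterates converge to the solution of Eq.~\eqref{ode}, uniformly on bounded time intervals.

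\emph{Step 3: controllability.} We claim that the values $(h,g)(0,v)$, $v\in\mathcal V$, lie in no affine hyperplane. They are rational in $v$, so an affine relation would also hold for all small positive $v$. Replace $v$ by $sv$ and let $s\downarrow0$. The constant term of the relation vanishes. Moreover, $\psi_i\to S_2/(S_1+S_2)$, where $S_j=v_j+\sum_lv_l$. Dividing by $s$, we get a linear relation among the polynomials
\[
S_1^2-S_2^2,\qquad S_1S_2,\qquad v_lS_1,\qquad -v_lS_2\qquad(l=3,\dots,N).
\]
These are linearly independent, since $S_1,S_2,v_3,\dots,v_N$ are independent variables. This proves the claim.

The convex hull of these values thus has nonempty interior. Since $h(0,\cdot)$ takes both signs on $\mathcal V$, it has an interior point $(0,\bar g)$. Choose finitely many controls whose values already have $(0,\bar g)$ in the interior of their hull. By continuity, there is $\varrho\in(0,1/2)$ such that Proposition~\ref{relax} applies to every $C^1$ path with
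\begin{equation}\label{adm}
\|z\|<\varrho,\qquad|\eta|<\varrho,\qquad\dot z=\eta(\bar g+f),\qquad\|(\dot\eta,f)\|<\varrho .
\end{equation}
Fix $\eta_0>0$ so small that $\eta=\eta_0\cos t$, $z=\eta_0\bar g\sin t$, $f=0$ is such a path on $[0,2\pi]$.

Let $\mathcal B$ be a small closed ball around $(\eta_0,0)$. Any two points of $\mathcal B$ are joined by a path satisfying Eq.~\eqref{adm} and $|\eta-\eta_0\cos t|<\eta_0/100$. To see this, add an affine function to $\eta_0\cos t$ to match the end values of $\eta$. Then take $f=c\,\eta$, where the small vector $c$ is determined by
\[
c\int_0^{2\pi}\eta^2\,dt=z(2\pi)-z(0)-\bar g\int_0^{2\pi}\eta\,dt .
\]

\emph{Step 4: repetition.} Fix $\delta>0$ so small that the target
\[
\eta=\eta_0e^{-(N-2)\delta},\qquad x=0,\qquad y_{lj}=\delta
\]
lies in $\mathcal B$. At the scale $Q'=e^\delta Q$, this target has coordinates $(\eta_0,0)$. By Proposition~\ref{relax}, a piecewise constant control steers any given point of $\mathcal B$ as close to the target as we wish. For a fixed accuracy, finitely many such controls suffice by compactness.

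Now let $Q$ be large and let $u_1,u_2$ be close to $\bar u$. By Step 2, a point with $(\eta,z)\in\mathcal B$ and $|r_2|\le\eps$ is steered in $\lceil2\pi/\eps\rceil$ sweeps to a point with the same two properties at the scale $Q'$. Meanwhile $u_1$ and $u_2$ move by $O(\eps)$.

Start from a large $Q$ with $z=0$, $w_2=1$, $u_2=\bar u$ and $u_1=\bar u-\eps\eta_0\bar R$. Since $\eps$ decreases geometrically, the vectors remain close to $\bar u$, and the cycles continue forever. Throughout, $J=\|R\|^2\ge1/2$. The entry $u_1(1)\approx3/5$ has partial derivative $w_1R(1)\ge1/3$. Finally, $\|A^k\|\asymp Q$ and $k\asymp Q^{N-2}$. By Proposition~\ref{meas}, the run stalls.

\emph{Step 5: momentum.} We use the same controls for Algorithm~\ref{alg}. Suppose that all extrapolation parameters are at most $1$ at the start of a cycle. Consider a trial sweep with such parameters. It stays structured, has $r=O(\eps)$ at every evaluation point, and changes $w$ by $O(\eps)$ and $U$ by $O(\eps^2)$. So it changes $J$ by $O(\eps^2)$.

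On the other hand, if $|\eta|\ge\eta_0/20$, then Eq.~\eqref{r12} shows that $\|r\|$ has order exactly $\eps$ at the evaluation point of block $3$. Hence $\|A_3^{k+1}-\hat A_3\|$ has order $Q\eps$. For large $Q$ the trial is rejected.

Thus all trials with $t\in[0,1]$ are rejected. Acceptance is possible only when $|\cos t|<0.07$, which is a set of times of measure less than $1/3$. At any time $t\ge1$, the rejections in the cycle therefore outnumber the acceptances by at least $1/(2\eps)$. All extrapolation parameters are then at most $\min(t_1,t_2)^{-1/(2\eps)}$. So an accepted sweep differs from a PALM sweep by an exponentially small relative error, and the parameters are again at most $1$ at the end of the cycle. Steps 2 and 4 remain valid.
\end{proof}

\subsection{Stalling with a constant step size factor}
In Theorem~\ref{t1} the factors $\gamma_i^k$ drive the oscillation. We now build an instance that oscillates by itself.

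\begin{theorem}\label{t2}
Let $\gamma>1$, $N\ge11$ and $L_i=\|B_i^{\top}B_i\|_F$. There are a positive $5\times\cdots\times5$ tensor, sparsity levels $s_i$, and a starting point with $n=30$ for which PALM with $\gamma_i^k\equiv\gamma$ has uniquely determined iterates and stalls. Moreover, $J(A^k)\ge1$, whereas $\min J=0$. The same holds for $L_i=\|B_i^{\top}B_i\|_2$ if, in addition, $N-7>(2\gamma-1)/(\gamma-1)$.
\end{theorem}

\subsubsection{The instance}
Put $\omega=1/(\sqrt5\gamma)$ for the Frobenius norm and $\omega=1/\gamma$ for the spectral norm. Let
\[
q=N-7,\qquad p=\frac{2(1-\omega)}{2-\omega}\in(0,1),\qquad1+2c=\min\Big\{\frac{q(2-p)}4,\frac{qp}2\Big\}.
\]
The hypotheses give $q\ge4$ and $qp>2$, so $c>0$. From now on $l$ runs over $1,\dots,q$.

There are six types. Each block is \emph{owned} by one type, which will determine its Lipschitz constant:
\[
\begin{array}{c|cccccc}
\text{type}&1&2&3&4&5&6\\\hline
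\text{owned blocks}&1,\dots,q&q+1&q+2,\ q+3&q+4&q+5&q+6,\ q+7
\end{array}
\]
The matrix modes are $q+2$, which carries $u_4,u_6$, and $q+6$, which carries $u_1,u_2,u_3,u_5$. With constants $\kappa,K,\Lambda,\Omega$ to be chosen in this order, let
\[
\bar U=\begin{pmatrix}K&0&0&K&0&0\\K&0&0&K&0&0\\1&1&0&2&1&0\\\kappa&0&1&0&\kappa&0\\0&0&0&1&1&1\end{pmatrix},\quad
E=\begin{pmatrix}1&0\\1&-1\\-\kappa&-\kappa\\-1&0\\0&1\\1&-1\end{pmatrix},\quad
\bar w=\begin{pmatrix}\Omega\\0\\4\kappa\\\Lambda\\0\\\Lambda\end{pmatrix},\quad
\bar R=\begin{pmatrix}1\\-1\\0\\0\\0\end{pmatrix}.
\]
The tensor is generated by $X=\bar U\bar w-\bar R>0$. We take $s_{q+2}=45$ and $s_{q+6}=55$, the numbers of nonzero entries in these blocks when $U=\bar U$ and their scalars are positive. The other modes have no sparsity constraint. Five feasible components reproduce the tensor row by row, so $\min J=0$.

We have $\bar U^{\top}\bar R=0$, and the columns of $E$ span $\ker\bar U$. So the optimal weights for $\bar U$ are the nonnegative vectors $w=\bar w+Ez$, where $z=(x,y)$. The conditions $w_2,w_5\ge0$ define the wedge $0\le y\le x$. Put $\mathcal D=\{0\le y\le x\le3/2\}$.

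Let $e_j\in\mathbb R^2$ be row $j$ of $E$, let $G=\bar U^{\top}\bar U$, and let $n_j$ be the number of blocks owned by type $j$. Define
\[
D_j=\frac{G_{jj}}{1-(1-\omega)^{n_j}},\qquad\ell_j=D_je_j+\sum_{j'<j}G_{jj'}e_{j'},\qquad M=\sum_je_j\ell_j^{\top}.
\]
With $D=D_3=D_6>1$, direct computation gives
\begin{equation}\label{ell}
\ell_2=\omega^{-1}e_2+e_1,\quad\ell_3=De_3+\kappa e_1,\quad\ell_4(2)=-2,\quad\ell_5(1)=-1,\quad\ell_6=(D-1)e_6 .
\end{equation}
Hence $M_{21}=(\kappa^2-1)(D-1)-\omega^{-1}-2$. Fix $\kappa\ge3$ with $M_{21}>0$.

Since $E^{\top}GE=0$, the symmetric part of $M$ is $\sum_j(D_j-G_{jj}/2)e_je_j^{\top}$, which is positive definite. Only $M_{11}$ depends on $K$, and $M_{11}\to\infty$ as $K\to\infty$. Put $\varsigma=M_{21}/M_{22}>0$.

\subsubsection{The limit cycle}
The iterates will approximate the system
\begin{equation}\label{lim}
M\dot z=\eta e_1+\lambda_2e_2+\lambda_5e_5,\qquad\dot\eta=h(z),\qquad\lambda_j\ge0,\ \ w_j\ge0,\ \ \lambda_jw_j=0\quad(j=2,5).
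\end{equation}
Solutions are absolutely continuous and satisfy these relations almost everywhere. The function $h$ will be close to
\[
h_\infty(z)=\chi_0-\Big(1-\frac{x+y}4\Big)^{-p},\qquad\chi_0=\int_0^1(1-s/4)^{-p}\,ds .
\]

\begin{lemma}\label{cyc}
There are $K\ge1$ and $\iota_0,\eta_0,\zeta_0,\Theta>0$ with the following property. Let $h$ be continuous with $|h-h_\infty|\le\iota_0$ on $\mathcal D$. Then every solution of Eq.~\eqref{lim} with $\|z(0)\|\le\zeta_0$ and $\eta(0)\in[-2\eta_0,-\eta_0]$ stays in $\{x\le1.05\}$. Before time $\Theta$ it does the following, in order:

(i) it moves to the origin along a path of length $O(\|z(0)\|)$;

(ii) it runs counterclockwise around the triangle with vertices $0$, $(x_*,0)$, $\frac{\varsigma x_*}{1+\varsigma}(1,1)$, where $x_*^2\in[0.9,1.1]$;

(iii) it rests at the origin while $\eta$ increases through $[-2\eta_0,-\eta_0]$.
\end{lemma}

\begin{proof}
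At almost every time, $\dot z$ is tangent to the open face of the wedge that contains $z$. Solving Eq.~\eqref{lim} on each face gives
\[
\begin{array}{lll}
y=0<x:&M_{11}\dot x=\eta,\quad\dot y=0,&\text{only if }\eta\ge0;\\
0<y<x:&(\det M/M_{22})\,\dot x=\eta,\quad\dot y=-\varsigma\dot x;&\\
0<y=x:&(M_{11}+M_{12}+M_{21}+M_{22})\,\dot x=\eta,\quad\dot y=\dot x,&\text{only if }\eta\le0;\\
z=0:&\dot z=0,&\text{only if }\eta\le0.
\end{array}
\]
Write $\mu(z)>0$ for the coefficient of $\dot x$. Then $\mu/M_{11}\to1$ as $K\to\infty$.

While $\eta<0$, both $x$ and $x-y$ are nonincreasing. So $z$ moves with slope $-\varsigma$ to the diagonal, follows it to the origin, and stays there. Since $h>0$ near the origin, this proves (i) for small $\zeta_0$, and $\eta$ then becomes positive.

While $\eta>0$ we have $\dot y\le0$. So $y=0$ and $\eta^2/2=M_{11}\int_0^xh(s,0)\,ds$. For $h_\infty$ this integral is positive on $(0,1)$, with simple zeros at $0$ and $1$. Thus, for small $\iota_0$, the solution reaches a point $x_*$ near $1$ where $\eta=0$ and $h<0$. There $\eta$ becomes negative.

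On the way back, $y=Y(x):=\min\{x,\varsigma(x_*-x)\}$ and
\begin{equation}\label{back}
\frac{\eta^2}{2M_{11}}=-\int_x^{x_*}\frac{\mu}{M_{11}}\,h(s,Y(s))\,ds .
\end{equation}
As $K\to\infty$ and $\iota_0\to0$, the right side tends uniformly to $-\int_x^1h_\infty(s,Y(s))\,ds$, with $x_*=1$. Since $h_\infty$ is strictly decreasing in $y$, for $0\le x<1$ this limit is strictly larger than
\[
-\int_x^1h_\infty(s,0)\,ds=\int_0^xh_\infty(s,0)\,ds\ge0 .
\]
Near $x_*$, the function $h$ is negative and bounded away from zero. Hence we can fix $K$, $\iota_0$ and $\eta_0$ so that the solution returns to the origin with $\eta\le-3\eta_0$. It then rests there while $\eta$ increases at the rate $h(0)>0$, and afterwards repeats the same loop. All durations are uniformly bounded, because the zeros of $\eta^2$ as a function of $x$ are uniformly simple.
\end{proof}

\subsubsection{The growth of the imbalance}
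Define
\[
\theta_l=\frac{\omega(1-\omega)^{l-1}}{1-(1-\omega)^q},\qquad c_l=\sum_{l'\ge l}\theta_{l'}\in(0,1],\qquad\ell_{lj}=\ell_j-(1-c_l)G_{j1}e_1 .
\]
For $j\ge2$ and $w=\bar w+Ez$, the growth of $a_{lj}^2$ in one cycle will be proportional to the loop integral of the form
\begin{equation}\label{form}
(w_1/\Omega)^{2\theta_l-2}\,w_j\,\langle\ell_{lj},dz\rangle .
\end{equation}
Its exterior derivative is $\Psi_{lj}\,dx\wedge dy$, where
\[
\Psi_{lj}(z)=(w_1/\Omega)^{2\theta_l-2}\Big(e_j\wedge\ell_{lj}-2(1-\theta_l)\frac{w_j}{w_1}\,e_1\wedge\ell_{lj}\Big).
\]
The order of the types was chosen to make all these densities positive. By Eq.~\eqref{ell}, for $j=2,3,4,5$ the numbers $e_j\wedge\ell_{lj}$ are, respectively,
\[
c_l,\qquad c_l\kappa^2,\qquad2,\qquad1+(1-c_l)(1+\kappa^2).
\]
For these $j$, $\Psi_{lj}$ tends to the listed number uniformly on $\mathcal D$ as $\Omega\to\infty$. For the last type,
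\[
\Psi_{l6}=2(1-\theta_l)(D-1)(w_1/\Omega)^{2\theta_l-2}\,w_6/w_1>0 .
\]

We now fix the remaining constants. Choose $\iota\in(0,0.1)$ small and then $\Lambda\ge10$ large, so that the following hold on $\mathcal D$ for all large $\Omega$. First, if $|\log(\chi/\chi_0)|\le q\iota$, then
\begin{equation}\label{h}
h(z)=\chi\,\frac{w_1}{\bar w_1}\Big(\frac{w_6}{\bar w_6}\Big)^{-p}-\frac{w_4}{\bar w_4}\Big(\frac{w_3}{\bar w_3}\Big)^{-p}
\end{equation}
is within $\iota_0$ of $h_\infty$. Second,
\begin{equation}\label{psi}
|\log(\Psi_{lj}(z)/\Psi_{lj}(0))|\le\iota/3\qquad(j\ge2).
\end{equation}
We then take $\Omega$ large, a tolerance $\zeta\le\zeta_0$ small, and an integer $T_0$ large, in this order.

The symbol $C_0$ denotes constants independent of $\Omega$, $\zeta$ and $T_0$. Constants in $O(\cdot)$ and $\asymp$ may depend on $\Omega$, but not on $\zeta$ or $T_0$. The symbol $o(1)$ refers to $T_0\to\infty$, and all estimates are asserted for large $T_0$. Put $b_{lj}=\frac\varsigma{1+\varsigma}\Psi_{lj}(0)>0$. Then $b_{lj}\ge1/C_0$ for $2\le j\le5$.

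\subsubsection{The induction over cycles}
For a structured point, define
\[
\Pi_j=\prod_{l\le q}a_{lj},\qquad\nu_l=\frac{\omega\,\Omega^{2\theta_l-2}}{G_{11}}\,\frac{a_{l1}^2}{\Pi_1^{2\theta_l}},\qquad\tau_{lj}=\frac{a_{lj}^2}{\nu_lb_{lj}}\quad(j\ge2).
\]
The product $\prod_l\nu_l$ is a constant, because $\sum_l\theta_l=1$. For $j=3,6$, with owned blocks $i$ and $i+1$, put
\[
I_j=\log a_{i+1,j}-(1-\omega)\log a_{ij}.
\]
Define $\eps$, $\eta$ and a constant $\bar I$ by
\[
\eps^2=2\omega\,\bar w_4\,\bar w_3^{-p}\,\Pi_3^{p-2},\qquad\eps\eta=u_1(2)-\frac{u_1(1)u_4(2)}{u_4(1)},\qquad
\frac{\bar w_1\bar w_6^{-p}}{\bar w_4\bar w_3^{-p}}\,e^{(p-2)\bar I}\prod_l\Big(\frac{b_{l3}}{b_{l6}}\Big)^{1-p/2}=\chi_0 .
\]
The \emph{frozen quantities} are the entries of $U-\bar U$, the numbers $I_3$ and $I_6-\bar I$, and the numbers $\log a_{ij}$ for blocks $i>q$ not owned by $j$.

\begin{definition}
Let $T\ge T_0$. A structured point whose $U$ has the zero pattern of $\bar U$ has \emph{level} $T$ if:

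(L1) every frozen quantity has absolute value at most $\sum_{t=T_0}^Tt^{-1-c}$;

(L2) $T/2\le\tau_{lj}\le2T$ and $|\log(\tau_{l3}/\tau_{l6})|\le\iota$, for all $l$ and all $j\ge2$;

(L3) $\|w-\bar w\|\le\zeta$, $\|r\|\le\sqrt\eps$ and $\eta\in[-2\eta_0,-\eta_0]$.
\end{definition}

At level $T$ the frozen quantities are $o(1)$, and $\Pi_j\asymp T^{q/2}$ for $j\ge2$. With $\delta=T^{-1-2c}$, we have $\eps\asymp T^{-q(2-p)/4}=O(\delta)$.

\begin{lemma}\label{ind}
From a point of level $T$, PALM reaches a point of level $T+1$. The iterates in between are unique and structured. They satisfy $U=\bar U+o(1)$, $R=\bar R+o(1)$, $w_1\ge1$ and $\Pi_2\asymp T^{q/2}$.
\end{lemma}

\begin{proof}
We keep $\eps$ at its initial value. Write $r^k$ for $r$ at the start of sweep $k$. We follow the run for at most $\lceil\Theta/\eps\rceil$ sweeps, and only as long as the following hold at the start of each sweep:

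(a) $\dist(w,\bar w+E\mathcal D)\le1$;

(b) $\|r^k\|\le\eps^{1/4}$, and the frozen quantities, $\log\nu_l$ and $\log a_{lj}$ ($j\ge2$) have moved by at most $T^{-1/2}$.

\noindent We call this stretch the \emph{window}. In it $w_1,w_3,w_4,w_6\ge2$. Since $U\to\bar U$ and $r\to0$, we have $R=\bar R+o(1)$, and $w-\bar w$ is within $o(1)$ of the range of $E$.

By induction over the blocks, the formulas of Step 1 show that each block step changes $w$ and $r$ by $O(\|r^k\|+\eps^2)$. It changes each scalar by a relative amount $o(1)$, except possibly $a_{q+1,2}$ and $a_{q+5,5}$. So these formulas remain valid inside a sweep, and only types $2$ and $5$ can be clipped at zero.

\emph{Step 1: step sizes.} Let $j\in\{3,6\}$ own the blocks $i$ and $i+1$. From $w_j=(1+o(1))\Pi_ja_{ij}a_{i+1,j}$ we get
\begin{equation}\label{small}
a_{ij}=(1+o(1))\big(w_je^{-I_j}/\Pi_j\big)^{1-p/2}\asymp\eps,\qquad a_{i+1,j}\asymp T^{-qp/4}.
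\end{equation}
Hence, in every block $i>q$, the owner has $\pi_{ij}^{-2}=O(\delta)$, while the other columns of $B_i$ are bounded. In a block $l\le q$ we have $\pi_{lj}^2/\pi_{l1}^2=O(1/T)$ for $j\ge2$. This ratio is at most $C_0/T$ for $2\le j\le5$.

In each block, the five columns of $B_i$ that belong to the owner are orthogonal and have norm $\pi_{ij}\|u_j\|$. In the matrix modes this holds because $u_3$ and $u_6$ have a single nonzero entry. Also, in $B_l$ the columns of type $6$ are orthogonal to those of type $1$, because $u_1$ and $u_6$ have disjoint supports. Lemma~\ref{dom} now gives, for the owner $j$ of block $i$,
\begin{equation}\label{own}
\big|m_{ij}\|u_j\|^2-\omega\big|\le C_0/T\quad(i\le q),\qquad m_{ij}\|u_j\|^2=\omega+O(\delta)\quad(i>q).
\end{equation}
For $i>q$, both $\sigma_i$ and the $m_{ij}$ of non-owners are $O(\delta)$. For $l\le q$ we have $m_{l6}=O(1/T)$, and $m_{lj}\le C_0/T$ for $2\le j\le5$.

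Put $\chi=\chi_0\prod_l(\tau_{l3}/\tau_{l6})^{1-p/2}$, evaluated at the start. Up to factors $1+o(1)$, Eqs.~\eqref{small} and \eqref{own} give
\begin{equation}\label{sig}
\sigma_l=\nu_l\Big(\frac{w_1}\Omega\Big)^{2\theta_l-2},\qquad
\sigma_{q+2}=\frac{\eps^2}{2\bar w_4}\Big(\frac{w_3}{\bar w_3}\Big)^{-p},\qquad
\sigma_{q+6}=\frac{\chi\eps^2}{2\bar w_1}\Big(\frac{w_6}{\bar w_6}\Big)^{-p}.
\end{equation}

\emph{Step 2: the pattern is kept.} Let $i$ be a matrix mode with owner $j$, and put $a=a_{ij}\asymp\eps$. After the gradient step, every former positive entry is at least $(1-o(1))a$. By Eqs.~\eqref{off} and \eqref{own}, a former zero entry in a column of the owner is at most $(\omega+o(1))a/w_j\le a/2$. In any other column it is $O(\eps^2)$. There are exactly $s_i$ former positive entries. So the projection is unique and keeps the pattern, and Lemma~\ref{red} applies.

\emph{Step 3: an energy estimate.} By Eq.~\eqref{sig}, $U$ moves by at most $C_0\eps^2$ per sweep. Let $\hat U$ be the initial $U$ with $u_1(2)$ decreased by the initial value of $\eps\eta$. It has rank four and tends to $\bar U$. In the window, $\|U-\hat U\|\le C_0\eps$ and $|\eta|\le C_0$.

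Put $f_*=\min_{w\in\mathbb R^6}\|\hat Uw-X\|^2$. Then $\|R\|^2\ge f_*-C_0\Omega\eps$ throughout the window. At the start, $\|r\|\le\sqrt\eps$ gives $\|R\|^2\le f_*+C_0\Omega\eps$. So $H$ decreases by at most $C_0\Omega\eps$ in total. Since all $m_{ij}\le C_0$, Proposition~\ref{desc} yields
\[
\sum_kV_k^2\le C_0\Omega\eps ,
\]
where $V_k$ is the sum of $\|\Delta w\|$ over the block steps of sweep $k$.

During a sweep $r$ changes by at most $C_0V_k+O(\eps^2)$. Types $1,3,4,6$ are not clipped, so Eq.~\eqref{own} gives $|r_j^k|\le C_0(V_k+\eps)$ for them.

For the other two types, let $E(U)$ be the unique $6\times2$ matrix with first row $e_1$ and fifth row $e_5$ such that $UE(U)$ vanishes outside the position $(2,1)$. The entry in that position is $\eps\eta$, and $E(U)\to E$. Multiplying by $R$ gives
\begin{equation}\label{flat}
\sum_jr_j^ke_j=-\eps\eta\,e_1+o(\|r^k\|+\eps).
\end{equation}
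As $e_2$ and $e_5$ are independent, the same bound on $|r_j^k|$ follows for $j=2,5$. Therefore
\begin{equation}\label{l2}
\sum_k\|r^k\|^2\le C_0\Omega\eps,\qquad\sum_k\|r^k\|\le C_0\sqrt\Omega .
\end{equation}

\emph{Step 4: drift.} For a non-owner, one step changes $\log a_{ij}$ by $O(\delta\|r^k\|+\eps^2)$ if $i>q$, and by $O(\|r^k\|/T)$ if $i\le q$.

Let $\Delta_iw_j$ be the change of $w_j$ in block $i$. If $j\in\{3,6\}$ owns $i$ and $i+1$, Step 1 gives
\[
\Delta_{i+1}w_j=(1-\omega)\Delta_iw_j+O(\delta\|r^k\|+\eps^2).
\]
So one sweep changes $I_j$ by $O(\delta\|r^k\|+\|r^k\|^2+\eps^2)$. By Eq.~\eqref{l2}, every frozen quantity moves by $O(\delta)$ in the window. This is at most $(T+1)^{-1-c}$.

In the same way, using $\langle u_1,u_6\rangle=0$, we get
\[
\Big|\Delta_lw_1-\theta_l\sum_{l'\le q}\Delta_{l'}w_1\Big|\le C_0\|r^k\|/T .
\]
Since $w_1\ge\Omega-1$, one sweep changes $\log\nu_l$ by at most $C_0\|r^k\|/(\Omega T)+O(\|r^k\|^2)$. By Eq.~\eqref{l2}, the total change is at most $C_0\Omega^{-1/2}/T+O(\eps)$. For large $\Omega$, therefore,
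\begin{equation}\label{nu}
|\nu_l^{\rm start}/\nu_l-1|\le1/(20T)
\end{equation}
throughout the window. These bounds and Eq.~\eqref{l2} show that a failure of (b) cannot end the window.

\emph{Step 5: passage to the limit.} Suppose that the lemma fails for a sequence of starting points with $T_0\to\infty$. Let one sweep take time $\eps$. By Step 3, the interpolated weights are bounded in $H^1$, the step functions $r^k/\eps$ are bounded in $L^2$, and the functions $\eta$ are uniformly Lipschitz.

Pass to a subsequence along which $\chi$ and the lengths of the windows converge, $w$ and $\eta$ converge uniformly, and $\dot w$ and $r^k/\eps$ converge weakly. The limit has $w=\bar w+Ez$ with $z$ in the wedge. By Eq.~\eqref{step}, one sweep increases $\eps\eta$ by $2\sigma_{q+6}w_1-2\sigma_{q+2}w_4+o(\eps^2)$. By Eq.~\eqref{sig}, the limit satisfies $\dot\eta=h(z)$ with $h$ as in Eq.~\eqref{h}.

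Let $\Delta w_j$ be the change over sweep $k$. By Step 1, the types move in turn, up to negligible errors. Each owned block multiplies $r_j$ by $1-\omega$, unless clipping occurs. Hence
\begin{equation}\label{gs}
-r_j^k=D_j\Delta w_j+\sum_{j'<j}G_{jj'}\Delta w_{j'}-\lambda_j^k+o(\|r^k\|+\eps).
\end{equation}
Here $0\le\lambda_j^k=O(\|r^k\|+\eps^2)$, and $\lambda_j^k=0$ unless $j\in\{2,5\}$ and $w_j$ is clipped to zero. So the weak limit of $-r_j^k/\eps$ is $\langle\ell_j,\dot z\rangle-\lambda_j$. The multipliers satisfy $\lambda_j\ge0$ and $\lambda_jw_j=0$, and vanish for $j\notin\{2,5\}$.

Together with Eq.~\eqref{flat}, this shows that the limit solves Eq.~\eqref{lim}. By Lemma~\ref{cyc} it stays in $\mathcal D$. Thus, far along the subsequence, (a) does not fail and the window has full length.

During part (iii) of Lemma~\ref{cyc}, take a time interval on which the limit has $\eta\in[-\frac53\eta_0,-\frac43\eta_0]$. By Eq.~\eqref{l2}, it contains a sweep with $\|r^k\|=O(\eps)$. We end the cycle at the start of that sweep. The new value of $\eps$ is $1+o(1)$ times the old one. So (L3) holds there, and Step 4 gives (L1) at level $T+1$.

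\emph{Step 6: verification of (L2).} Let $j\ge2$. Just before block $l$,
\[
r_j=r_j^k+(1-c_l)G_{j1}\Delta w_1+o(\|r^k\|+\eps).
\]
By Eq.~\eqref{gs}, $-r_j/\eps$ at this moment converges weakly to $\langle\ell_{lj},\dot z\rangle-\lambda_j$. Block $l$ changes $a_{lj}^2$ by $-2\sigma_lw_jr_j+\sigma_lm_{lj}r_j^2$. After division by $\nu_l$, the last term has total sum $o(1)$.

Now use Eq.~\eqref{sig} and $\lambda_jw_j=0$. The change of $a_{lj}^2/\nu_l^{\rm start}$ over the cycle converges to twice the integral of the form \eqref{form} along the limit path. Part (i) of the path contributes $O(\zeta)$. The triangle has area $\varsigma x_*^2/(2+2\varsigma)$. For small $\zeta$, Green's theorem and Eq.~\eqref{psi} therefore give
\[
\tau_{lj}^{\rm end}=\big(\tau_{lj}^{\rm start}+x_*^2e^{\xi_{lj}}\big)\frac{\nu_l^{\rm start}}{\nu_l^{\rm end}},\qquad|\xi_{lj}|\le\iota/2 .
\]
The increment $x_*^2e^{\xi_{lj}}$ lies in $[3/4,5/4]$. By Eq.~\eqref{nu}, $(T+1)/2\le\tau_{lj}^{\rm end}\le2(T+1)$. The ratio of the increments for $j=3$ and $j=6$ lies in $[e^{-\iota},e^\iota]$, and the last factor is common to both. So $\tau_{l3}/\tau_{l6}$ stays in this interval. The end point has level $T+1$, which contradicts the assumption made in Step 5.
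\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
We construct a point of level $T_0$. Take $a_{l1}=\Omega^{\theta_l}$, and choose $a_{lj}$ for $j\ge2$ so that $\tau_{lj}=T_0$. In the blocks $i>q$, set the scalars of non-owners to $1$. Choose the remaining scalars so that $w=\bar w$, $I_3=0$ and $I_6=\bar I$. Take $U=\bar U$, except that $u_1(2)=K-\eps\eta_0$. Then $\eta=-\eta_0$ and $r=O(\eps)$, so (L1)--(L3) hold.

By Lemma~\ref{ind}, the run is unique and passes through all levels. Hence $\Pi_2\to\infty$ and $\|A^k\|\to\infty$. At every iterate, $J=\frac52\|R\|^2\ge1$. The entry $u_1(1)\ge1/2$ has partial derivative $w_1R(1)\ge1/2$. By Proposition~\ref{meas}, the run stalls.
\end{proof}

\begin{remark}
The projections along this run are unique, so each iterate depends continuously on the data. For every $k$, all tensors in a neighborhood of $\mathcal X$ therefore keep $\Gamma\ge1/8$ for the first $k$ sweeps from the same starting point. In particular, on these instances PALM has no iteration bound for reaching $\Gamma<1/8$ that is locally uniform over almost all data.
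\end{remark}

\subsection{Absence of stalling for matrices}
\begin{proposition}\label{two}
Let $N=2$. For every run of PALM with nonzero factors and $\gamma_i^k\in[\gamma',\gamma'']\subset(1,\infty)$, we have $\sum_k\Gamma(A^k)^2/k<\infty$. In particular, the run does not stall.
\end{proposition}
\begin{proof}
Here $L_1\asymp\|A_2\|^2$ and $L_2\asymp\|A_1\|^2$. Put
\[
S_k=\|A_1^k\|\|A_2^k\|,\qquad\delta_k=\|A_2^k\|\|A_1^{k+1}-A_1^k\|+\|A_1^{k+1}\|\|A_2^{k+1}-A_2^k\| .
\]
By Proposition~\ref{desc}, the residual is bounded and $\sum_k\delta_k^2<\infty$. Both $\|A_1^{k+1}\|\|A_2^k\|$ and $S_{k+1}$ are at most $S_k+\delta_k$. So $S_k=O(\sqrt k)$ by the Cauchy--Schwarz inequality.

On the support of $A_i^{k+1}$, the gradient used in the update equals $(A_i^k-A_i^{k+1})/\sigma_i$. This gradient differs from $\nabla_iH(A^{k+1})$ by $O(\delta_k\|A_2^k\|+\|A_2^{k+1}-A_2^k\|)$ for $i=1$, and by $O(\delta_k\|A_1^{k+1}\|)$ for $i=2$. Multiplying by $\|A_i^{k+1}\|$, we obtain
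\[
\Gamma(A^{k+1})=O\big((1+S_k+\delta_k)\delta_k\big)=O(\sqrt k\,\delta_k).\qedhere
\]
\end{proof}

\section{Conclusion}
In this paper, we showed that the compactness hypotheses in the theory of PALM and IBPL$^+$-TP cannot be dropped for nonnegative CP decomposition. Without them, even stationarity up to scaling can fail. With step size factors varying in an arbitrarily short interval, PALM can stall exactly when the order is at least three, and IBPL$^+$-TP can stall in all these orders too. With a constant factor and Frobenius-norm Lipschitz constants, PALM can stall on $\ell_0$-constrained instances of every order at least eleven.

Our starting points are symmetric and strongly unbalanced, and Theorem~\ref{t2} uses zero momentum. We do not know whether a constant factor allows stalling in orders $3$ to $10$, or without $\ell_0$-constraints. It is also open whether stalling occurs on a set of data and starting points of positive measure.

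\end{document}
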